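# The Cost of a Crowd: Learning Times in Potential Games with Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how long it takes to learn an approximate Nash equilibrium of a potential game when the number $N$ of players grows while the accuracy, the number of actions and the range of the potential stay fixed. If players observe their expected payoff vectors, this time is known to be bounded. We show that it is unbounded once feedback comes from the actions actually played. In the *semi-bandit case*, every learning protocol needs $\Omega(\log N/\log\log N)$ rounds, even if there is no observation noise and the players have two actions, distinct identities and shared randomness. In the *bandit case*, $\Omega(\log N)$ rounds are needed to improve on tossing a coin, and this order is tight. More precisely, if the players form $K$ teams, each with a common payoff, the worst-case learning time is $\Theta(\log K)$, however large the teams are.

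## 1 Introduction

Learning is an attractive explanation of equilibrium because it asks so little of the players. Cohen, Héliou and Mertikopoulos [1] make this case for potential games [2]. They study the convergence of exponential weights under two kinds of feedback: *semi-bandit*, where a player sees what each of her actions would have earned against the realized play, and *bandit*, where she sees only what she earned. A player in their model need not know how many others there are. Their guarantees are asymptotic and concern one game at a time, so they do not say whether this unknown number matters.

There is good reason to think that it does not. If the potential has range one, then $1/\delta$ successive best replies reach a $\delta$-equilibrium, whatever the size of the population. At any well-mixed profile, only a bounded number of players can gain $\delta$ by deviating. Moreover, when players are told their *expected* payoff vectors, a regularized form of exponential weights reaches a $\delta$-equilibrium in $\tilde{\mathcal O}(\delta^{-4})$ rounds for every $N$ [3]. This leads to the following question:

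> *If the potential has bounded range, can players who learn from realized play reach an approximate equilibrium in a time that does not depend on how many they are?*

**Outline and summary of results.** The answer is no, in both frameworks of [1] and for every learning rule. At a small fixed accuracy, the worst-case learning times are as follows.

| Feedback | Number of rounds | Source |
|---|---|---|
| Expected payoff vectors | $\mathcal O(1)$ | [3] |
| Semi-bandit, without noise | $\Omega(\log N/\log\log N)$ and $\mathcal O(\log N)$ | Theorems 1 and 3 |
| Bandit | $\Theta(\log N)$ | Theorems 2 and 3 |
| Bandit, $K$ teams of any size | $\Theta(\log K)$ | Corollary 4 |

The lower bounds (Sections 3 and 4) share one mechanism. A single player has a persistent reason to change her action, and her feedback tells her so exactly. However, a small fraction of a large crowd sees the same feedback by chance. Any rule that lets her react makes them react too. Their reaction displaces the crowd's average action, and the displacement passes the incentive to another player who has not yet seen it.

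The upper bound (Section 4) uses the perturbed replicator dynamics and the annealed exploration of [1]. We anneal by lowering the floor on the action probabilities while leaving the probabilities themselves unchanged, which avoids displacing the crowd.

**Related work.** With exact expected payoffs, the dependence on $N$ was studied by Cen, Chen and Chi [3], whose bound is the closest result to ours, and by Alatur, Barakat and He [4]. With sampled payoffs, the finite-time guarantees of Ding et al. [5], Dong, Wang and Yu [6] and Etesami [7] are polynomial in $N$. They cover Markov games and depend on the accuracy much better than ours does. Gradient bandits with a common reward are analyzed in [8].

On the negative side, Anagnostides et al. [9] prove lower bounds for specific dynamics, including follow-the-regularized-leader. Bounds for arbitrary uncoupled procedures usually come from communication complexity [10]. The one known for mixed equilibria of potential games [11] needs an accuracy that shrinks with the size of the game. We know of no earlier bound that applies to all protocols and grows with $N$ when the accuracy and the range of the potential are fixed.

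Several of our tools are borrowed. Hiding the size of a population among many scales is a standard device for radio networks [12], and Lemma 6 uses an elementary case of polynomial anti-concentration [13]. The update in Algorithm 1 is of linear reward–inaction type. Narendra and Wheeler [14] showed that such rules raise the expected payoff in identical-payoff games with any number of players, and an importance-weighted version appears in [15]. Our moving floor plays the role of fixed share [16], and our test of a team's influence resembles those used for juntas [17].

## 2 The setup

### 2.1 Game-theoretic preliminaries

Each player $i=1,\dots,N$ has a set $\mathcal A_i$ of at most $m$ actions and a payoff function $u_i\colon\mathcal A=\prod_j\mathcal A_j\to[0,1]$. Functions on $\mathcal A$ are extended multilinearly to mixed profiles $x$, and $v_{ia}(x)=u_i(a;x_{-i})$. The *Nash gap* is

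$$\operatorname{Gap}(x)=\max_i\max_{a\in\mathcal A_i}\,[v_{ia}(x)-u_i(x)],$$

so $x$ is a $\delta$-equilibrium exactly when $\operatorname{Gap}(x)\le\delta$.

A function $f\colon\mathcal A\to\mathbb R$ is a *potential* if, for each $i$, the difference $u_i-f$ does not depend on the action of $i$. The game has *unit range* if $\max f-\min f\le1$. A potential of range $\Delta>1$ reduces to this case by dividing the payoffs and the accuracy by $\Delta$.

A game *has $K$ teams* if the players are partitioned into $K$ groups and the members of each group have the same payoff function. Every game has $N$ teams of size one.

### 2.2 Learning protocols

At each round $n=1,2,\dots$, player $i$ selects a mixed strategy $X_i(n)$. Actions $\alpha_i(n)\sim X_i(n)$ are then drawn independently, and each player receives her feedback.

A *protocol* lets $X_i(n)$ be any function of the player's identity, her own past actions and feedback, and a random seed. The seed is visible to everyone and independent of the game. A protocol may depend on $N$, the horizon, the accuracy and the partition into teams. The algorithms of [1] are special cases.

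The *learning time* of a class of games at accuracy $\delta$ is the least $n$ for which some protocol achieves $\mathbb E[\operatorname{Gap}(X(n))]\le\delta$ in every game of the class.

## 3 Learning with semi-bandit feedback

### 3.1 The model

In the semi-bandit framework of [1], player $i$ observes the vector $v_i(\alpha(n))$ plus zero-mean noise. We take the noise to be zero. Each player thus learns exactly what each of her actions would have earned against the actions chosen by the others.

### 3.2 A lower bound

**Theorem 1.** *For every $\zeta>0$ there is a constant $C$ with the following property. If $N\ge(2T)^{CT}$, there is a distribution over $N$-player potential games of unit range, with two actions per player, under which every semi-bandit protocol satisfies*

$$\mathbb E[\operatorname{Gap}(X(n))]\ge\tfrac1{10}-\zeta\qquad\text{for all }n\le T.$$

*Hence the learning time at any accuracy $\delta<1/10$ is $\Omega(\log N/\log\log N)$.*

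*Sketch of the proof.* The complete proof is in Appendices A and B. A random set of players forms a *crowd*, and the range of its average action is cut into small cells. Each cell has its own *witness*, a player who prefers a hidden action while the average lies in that cell and is otherwise indifferent. A random term in the potential gives the crowd feedback that covers everything a witness can see, with frequencies that vary from round to round.

The crowd's average at round $n$ is close to a polynomial in these frequencies. If the protocol reacts appreciably to feedback from round $t$ or later, anti-concentration puts the averages at rounds $t$ and $n$ in different cells. So the witness on duty at round $n$ has seen her preference only in rounds that the protocol nearly ignores, and she is wrong about half the time.

A protocol could evade this argument by letting only a few crowd members move. We prevent that by choosing the size of the crowd at random, and show that a protocol can succeed for at most two sizes per round. □

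In these games, a player's two payoffs always sum to one. If instead all players were paid the potential, the best replies and the Nash gap would be unchanged, but there would be a single team. By Theorem 3 below, the learning time would then be bounded. Thus strategically equivalent games can have learning times of different orders, and one commonly observed number can be worth more than each player's whole payoff vector.

## 4 Payoff-based learning: the bandit case

Now player $i$ observes only $u_i(\alpha(n))$. With two actions per player, uniform play guarantees a gap of at most $1/2$. For logarithmically many rounds, no protocol can guarantee appreciably less.

**Theorem 2.** *For every $\zeta>0$ there is a constant $C$ with the following property. If $N\ge e^{CT}$, there is a distribution over $N$-player potential games, with two actions per player, payoffs in $\{0,\frac12,1\}$ and a potential with values in $\{0,1\}$, under which every bandit protocol satisfies*

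$$\mathbb E[\operatorname{Gap}(X(n))]\ge\tfrac12-\zeta\qquad\text{for all }n\le T.$$

The proof is in Appendix C.1. Here the crowd's misleading feedback can be placed in the part of the payoffs that the potential does not record. This makes it unnecessary to hide the size of the crowd and removes the factor $\log\log N$.

For the matching upper bound, we start from the $\varepsilon$-perturbed replicator dynamics of [1]:

$$\dot x_{ia}=z_{ia}\Big[v_{ia}(x)-(1-\varepsilon)^{-1}\sum_b z_{ib}v_{ib}(x)\Big],\qquad z_{ia}=x_{ia}-\frac{\varepsilon}{|\mathcal A_i|}.\tag{RD$_\varepsilon$}$$

Algorithm 1 takes Euler steps of this system with the usual bandit estimator, while the exploration factor decreases linearly. Before each step, every team tests whether it currently has any influence.

---

**Algorithm 1** Annealed replicator steps with an influence test

**Require:** exploration factor $\varepsilon$, step-size $\gamma$, even number of steps $P$, test length $B$, threshold $\eta$.

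Start from the uniform profile $x$, and use the seed to draw $k^*$ uniformly from $\{0,\dots,P/2-1\}$. For $k=0,\dots,k^*-1$:

1. **Test.** Repeat the following pair of rounds $B$ times. First, everyone draws an action from $x$. Then each team takes an independent fair sign $\sigma$ from the seed. Its members repeat their actions if $\sigma=1$ and redraw them from $x$ otherwise. Let $r,r'$ be the team's two payoffs. The team is *active* if the average of $2\sigma rr'$ is at least $2\eta$.
2. **Sample.** Everyone draws $\alpha_i\sim x_i$ and sets $\hat v_{ia}=u_i(\alpha)\mathbb 1\{\alpha_i=a\}/x_{ia}$.
3. **Update.** With $\varepsilon_k=\varepsilon(2-k/P)$ and $z_{ia}=x_{ia}-\varepsilon_k/|\mathcal A_i|$, the members of active teams set
$$x_{ia}\leftarrow x_{ia}+\gamma z_{ia}\Big[\hat v_{ia}-(1-\varepsilon_k)^{-1}\sum_bz_{ib}\hat v_{ib}\Big].$$

Afterwards, play $x$ forever.

---

**Theorem 3.** *Given $m$, $K$ and $\delta\in(0,1)$, there are parameters for Algorithm 1 and a time $T\le\operatorname{poly}(m/\delta)\log(2K)$, none depending on $N$, with the following property. In every potential game of unit range with $K$ teams and at most $m$ actions per player,*

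$$\mathbb E[\operatorname{Gap}(X(n))]\le\delta\qquad\text{for all }n\ge T.$$

*Sketch of the proof.* The complete proof is in Appendix C.2. The expected test statistics of all teams sum to at most the variance of $f$. With $B$ of order $\log(2K)$, only a bounded number of teams are therefore active, and every player with a substantial gain belongs to one of them.

If a player's payoff were replaced by a constant, her update would have mean zero. An orthogonal expansion then bounds the joint discretization error of all active players independently of their number. Finally, the descending floor keeps every $z_{ia}$ away from zero. A large gap must then either make some $z_{ia}$ grow beyond one, which is impossible, or be closed by a motion that increases the potential. □

**Corollary 4.** *Fix $m\ge2$ and $\delta\in(0,1/2)$. The bandit learning time of $N$-player potential games of unit range is $\Theta(\log N)$. For $2\le K\le N$ and the worst partition into $K$ teams, it is $\Theta(\log K)$, uniformly in $N$.*

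*Proof.* The upper bounds are Theorem 3. For the lower bounds, apply Theorem 2 to $K-1$ teams of size one. Put the remaining players in a team that has a constant payoff and affects nobody. □

## 5 Conclusion and perspectives

Players who learn from realized play need not know how many they are, but their number affects how fast they can learn. This holds even when the potential is bounded and the feedback is exact. Under bandit feedback, the cost is the logarithm of the number of distinct payoff functions.

Two quantitative questions remain open. Our bounds for noiseless semi-bandit feedback differ by a factor of $\log\log N$. Also, we have not optimized the polynomial in Theorem 3, for which the proof gives $\tilde{\mathcal O}(m^4\delta^{-20})$.

## A Crowds and witnesses

Both lower bounds are proved in four steps:

1. Bound the gap by the probability that a witness plays the wrong action.
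2. Reduce the protocol to a single rule used by every player.
3. Show that the witness is wrong about half the time in an idealized process.
4. Couple the idealized process with the game.

This appendix covers the first three. Throughout Appendices A, B and C.1, fix $\kappa\in(0,1/5]$ and $n\le T$, and consider only the rounds $1,\dots,n$. The actions are $0$ and $1$. The distribution of the game will depend only on $N$, $T$ and $\kappa$.

### A.1 From witnesses to the gap

The game has a set of *roles*, assigned to distinct players uniformly at random. The other players have payoff $1/2$ and affect nobody. The roles include a crowd $\mathcal C$ of size $M$ and witnesses $w_0,\dots,w_H$. Write $|\alpha_{\mathcal C}|$ for the number of crowd members who play $1$, and let $\bar\alpha=|\alpha_{\mathcal C}|/M$.

Draw $U$ uniformly from $[0,1)$ and independent fair bits $b_0,\dots,b_H$. The *cell* of $y\in[0,1]$ is $c(y)=\lfloor Hy+U\rfloor$, and $y$ is a *boundary* if $Hy+U\in\mathbb Z$. Witness $w_c$ is *on duty* if $c(\bar\alpha)=c$. She is *right* if she plays $b_c$, and *wrong* otherwise. A crowd member is *pivotal* if changing her action changes the cell. Whether she is pivotal depends only on the actions of the others.

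In both constructions, being right raises a witness's payoff by a constant $\beta$ when she is on duty, and has no effect on it otherwise. Let $\mathcal W$ be the event that, at round $n$, the witness on duty is wrong and $\bar\alpha(n)$ is farther than $M^{-1/3}$ from every boundary.

**Lemma 5.** $\mathbb E[\operatorname{Gap}(X(n))]\ge\beta\,\big(\mathbb P(\mathcal W)-\mathbb E[M^{-1/3}]\big)$.

*Proof.* Condition on the game, the seed and the first $n-1$ rounds. The actions at round $n$ are then independent. Let $c^*$ be the cell of the conditional mean of $\bar\alpha(n)$. By switching to $b_{c^*}$, witness $w_{c^*}$ gains $\beta$ times the probability that she is on duty and wrong. By Chebyshev's inequality, $\bar\alpha(n)$ is within $M^{-1/3}$ of its mean except with probability at most $M^{-1/3}$. When it is, $\mathcal W$ implies that $w_{c^*}$ is on duty and wrong. □

### A.2 Reduction to a single rule

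In both constructions, a player's feedback is determined by her action $a$ and a number $e$, her *signal*. A history is a sequence $h=(a_1,e_1,a_2,\dots)$.

Condition on the seed, and let $R$ bound the number of roles. Give each role an independent copy of the rule of a uniformly random player. This replaces sampling without replacement by sampling with replacement, so it changes $\mathbb P(\mathcal W)$ by at most $R^2/N$.

Let $\omega_j(h)$ be the product of the probabilities that the rule of player $j$ gives to the successive actions in $h$, and let $\omega=N^{-1}\sum_j\omega_j$. Given the payoff functions of the roles, any family of histories consistent with them has probability $\prod_{\text{roles }r}\omega(h_r)$. As in Kuhn's theorem [18], the ratios of successive values of $\omega$ define one rule that produces these same probabilities. We may therefore assume that all role-holders use this rule, with independent randomization.

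### A.3 The idealized process

A *pattern* $\pi$ is a partition of the rounds, so there are at most $T^T$ patterns. The first round in each class is *fresh*. A history *obeys* $\pi$ if its actions are constant on each class.

A *kernel sequence* $q$ specifies a distribution $q_t(a,\cdot)$ on $\{-1,0,1\}$ for each round $t$ and action $a$. Consider a single learner who, after playing $a$ at a fresh round $t$, receives a signal drawn from $q_t(a,\cdot)$. At any other round, she receives again the signal from the first round of its class. Call the law of her history $\mathbb P_{\pi,q}$. If the signals in $h$ are constant on each class, then

$$\mathbb P_{\pi,q}(h)=\omega(h)\prod_{t\text{ fresh}}q_t(a_t,e_t),\tag{A.1}$$

where the product runs over the signals present in $h$. Other histories have probability zero.

Put $\mu_t=\mathbb P_{\pi,q}(a_t=1)$. This depends only on the pattern and the kernels before round $t$. It is a polynomial in the numbers $q_s(a,\pm1)$, affine in each of them.

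Given $(\pi,q,U,b)$, let $c_t=c(\mu_t)$. The *idealized process* consists of independent learners:

- Each crowd member has law $\mathbb P_{\pi,q}$.
- Witness $w_c$ has law $\mathbb P_{\pi,q^c}$. The kernel $q^c_t$ gives signal $0$ if $c_t\ne c$. If $c_t=c$, it gives $+1$ to the right action and $-1$ to the wrong one.

We take the numbers $q_t(a,\pm1)$ to be independent and uniform on $[\rho,2\rho]$, for some $\rho\le1/5$. Each signal then has probability at least $\rho$. The pair $(\pi,q)$ will always be independent of $(U,b)$.

**Lemma 6.** *Fix $\pi$. Outside a set of sequences $q$ of probability at most*

$$p_H=T(3/\rho)^{4T}\sqrt{2/(\kappa H)},$$

*the following holds for every $U$. Given $(q,U)$, witness $w_{c_n}$ is wrong at round $n$ with probability at least $\frac12-\kappa$.*

*Proof.* For every affine function $\ell$ and every $y\in[0,1]$,

$$\int_0^1|\ell(x)|^{-1/2}\,dx\le3\,|\ell(y)|^{-1/2}.\tag{A.2}$$

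Indeed, by symmetry and scaling we may assume $\ell(1)=1=\max_{[0,1]}|\ell|$. If $\ell(0)\ge0$, the integral is at most $2$. If $\ell(0)=-s<0$, it equals $(2+2\sqrt s)/(1+s)\le3$.

Let $t^*$ be the largest $t$ such that two kernel sequences agreeing before round $t$ give values of $\mu_n$ that differ by more than $\kappa$. Set $t^*=0$ if there is no such $t$. Note that $t^*<n$.

Fix $t\le t^*$. The two sequences that define $t^*$ give the same $\mu_t$, so $|\mu_n-\mu_t|\ge\kappa/2$ at one of them, say $q^*$. Each coordinate of $q$ has density at most $1/\rho$ on $[0,1]$. Applying (A.2) to one coordinate at a time, with $y$ the corresponding coordinate of $q^*$, gives

$$\mathbb E\,|\mu_n-\mu_t|^{-1/2}\le(3/\rho)^{4T}\sqrt{2/\kappa}.$$

By Markov's inequality and a union bound, except with probability $p_H$ we have $|\mu_n-\mu_t|\ge1/H$, and hence $c_t\ne c_n$, for all $t\le t^*$.

In that case, the kernel sequences of $w_{c_n}$ for $b_{c_n}=0$ and for $b_{c_n}=1$ agree through round $t^*$. By the maximality of $t^*$, her probabilities of playing $1$ at round $n$ under these two sequences differ by at most $\kappa$. The claim follows because $b_{c_n}$ is a fair bit. □

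Both couplings use the following conditions on the idealized process.

- **(R1)** Every crowd member and every witness obeys $\pi$.
- **(R2)** For every $t$, we have $|\bar\alpha(t)-\mu_t|\le M^{-1/3}$, and $\mu_t$ is farther than $2M^{-1/3}$ from every boundary.

By Chebyshev's inequality and the uniformity of $U$,

$$\mathbb P(\text{(R2) fails})\le T\big(\tfrac14M^{-1/3}+4HM^{-1/3}\big)\le5THM^{-1/3}.\tag{A.3}$$

Under (R2), the witness on duty at round $t$ is $w_{c_t}$ and nobody is pivotal. If, in addition, $w_{c_n}$ is wrong at round $n$, then $\mathcal W$ holds.

## B Learning with semi-bandit feedback

### B.1 The game

Set

$$\rho=\kappa/T,\qquad\lambda=T^4/\kappa^2,\qquad\Lambda=\lceil\lambda^2\rceil,\qquad J=\lceil2T/\kappa\rceil.$$

Let $H$ be the least integer with $T^Tp_H\le\kappa$. Let $M_0$ be the least integer with $5THM_0^{-1/3}\le\kappa$ and $M_0\ge(H+1)\rho^{-T}$. Draw the crowd size $M$ uniformly from the $J$ *scales* $M_0\Lambda,\dots,M_0\Lambda^J$. The number of roles is at most $R=(2T)^{\mathcal O_\kappa(T)}$.

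For $y\in\mathbb Z$, draw independent numbers $\Theta(y,\pm1)$ uniformly from $[\rho,2\rho]$. Given these, draw independent values $G(z)\in\{-1,0,1\}$ for $z\in\{0,1\}^{\mathcal C}$, with $\mathbb P(G(z)=\pm1)=\Theta(|z|,\pm1)$. Writing $\alpha^i$ for $\alpha$ with the action of $i$ flipped, define

$$F(\alpha)=\mathbb 1\{\text{the witness on duty is right}\}-G(\alpha_{\mathcal C}),$$

$$e_i(\alpha)=F(\alpha)-F(\alpha^i),\qquad u_i(\alpha)=\tfrac12+\tfrac1{10}e_i(\alpha).$$

Since $F$ takes values in $[-2,3]$, the payoffs lie in $[0,1]$ and $f=F/5$ is a potential of unit range. We have $\beta=1/5$. Also $u_i(\alpha^i)=1-u_i(\alpha)$, so a player's payoff vector is determined by her action and her signal $e_i$.

### B.2 Hiding the size of the crowd

Given $q$ and a scale $M$, we build a pattern $\pi_M$ one round at a time. For $s<t$, let

$$d_M(s,t)=M\,\mathbb P_{\pi_M,q}(a_s\ne a_t).$$

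This is the expected number of crowd members who act differently in the two rounds. It depends only on the pattern and the kernels before $t$, and it satisfies the triangle inequality. Round $1$ is fresh. For $t>1$ there are three cases:

- If $d_M(s,t)\le1/\lambda$ for some $s<t$, then $t$ is a *repeat* and joins the class of $s$.
- If $d_M(s,t)\ge\lambda$ for all $s<t$, then $t$ is fresh.
- Otherwise, the scale $M$ *fails*.

The class in the first case does not depend on the choice of $s$. If it did, the triangle inequality would put two fresh rounds within $2T/\lambda<\lambda$ of each other.

**Lemma 7.** *If all the numbers $q_t(a,\pm1)$ lie in $[\rho,2\rho]$, at most $2T$ scales fail.*

*Proof.* We discard at most two scales per round, so that after round $t$ no remaining scale has failed and any two remaining scales $M<M'$ satisfy:

- (i) $\pi_{M'}$ refines $\pi_M$ on the first $t$ rounds;
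- (ii) $M'\rho^{k'}\ge\Lambda M\rho^k$, where $k$ and $k'$ count the fresh rounds of $\pi_M$ and $\pi_{M'}$ so far.

Both conditions hold for $t=1$. Suppose they hold after round $t$. By (i), every fresh round of $\pi_M$ is fresh for $\pi_{M'}$, and signals constant on the classes of $\pi_M$ are constant on those of $\pi_{M'}$. So (A.1) gives $\mathbb P_{\pi_{M'},q}(h)\ge\rho^{k'-k}\,\mathbb P_{\pi_M,q}(h)$ for every history ending with the action at round $t+1$. With (ii), this yields

$$d_{M'}(s,t+1)\ge\Lambda\,d_M(s,t+1)\qquad\text{for all }s\le t.\tag{B.1}$$

Since $\Lambda\ge\lambda^2$, if round $t+1$ is not a repeat at some remaining scale, it is fresh at all larger ones. In increasing order, the remaining scales therefore consist of those with a repeat, at most one that fails, and those with a fresh round. Discard the failing scale and the smallest scale with a fresh round, whenever they exist.

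Condition (i) is preserved if $t+1$ is fresh for $M'$. If instead $d_{M'}(s,t+1)\le1/\lambda$, then (B.1) shows that $t+1$ joins the class of $s$ at both scales, so (i) is again preserved.

Condition (ii) is affected only when $t+1$ is a repeat for $M$ and fresh for $M'$. A scale just discarded then lies between them, so (ii) previously held with $\Lambda^2$ in place of $\Lambda$. As $\Lambda\rho\ge1$, it still holds. □

### B.3 Proof of Theorem 1

Draw $q$ independently of $M$ and run the idealized process with $\pi=\pi_M$. By Lemma 7, the scale fails with probability at most $\kappa$. By a union bound over patterns, the conclusion of Lemma 6 holds for $\pi_M$ except with probability $\kappa$. By (A.3), condition (R2) fails with probability at most $\kappa$.

*Condition (R1).* Each repeat $t$ has an earlier round $s$ in its class with $\mathbb P_{\pi,q}(a_s\ne a_t)\le1/(\lambda M)$. So a crowd member disobeys $\pi$ with probability at most $T/(\lambda M)$. By (A.1), the probability for a witness is at most $\rho^{-T}$ times as large. By the choice of $M_0$, (R1) fails with probability at most $2T/\lambda\le2\kappa$.

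*Separation of fresh rounds.* We need one more condition:

- **(R3)** The numbers $|\alpha_{\mathcal C}(t)|$ at any two fresh rounds differ by at least $3$.

Fix fresh rounds $s<t$. The number $Z$ of crowd members who act differently in these rounds is binomial with mean at least $\lambda$. Hence $Z\ge\lambda/2$ except with probability $4/\lambda$. Given $Z$, the number who go from $0$ to $1$ is binomial with parameters $Z$ and some $p$. A violation requires it to take one of at most three values $j$ with $|j-Z/2|\le1$. Each of these has probability at most

$$\binom Zj\big(p(1-p)\big)^{Z/2-1}\le4\binom Zj2^{-Z}\le\frac4{\sqrt Z}.$$

Thus a given pair violates (R3) with probability at most $21/\sqrt\lambda$, and (R3) fails with probability at most $11T^2/\sqrt\lambda=11\kappa$.

*The coupling.* Give each role-holder the same action randomness in the game and in the idealized process. Reveal the entries of $\Theta$ and $G$ only when they are needed. Suppose that the two processes agree up to and including the actions of round $t$, that the scale has not failed, and that (R1)–(R3) have not been violated so far.

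If $t$ is a repeat, all role-holders play as they did in the first round of its class. Their signals therefore repeat in both processes.

If $t$ is fresh, let $y=|\alpha_{\mathcal C}(t)|$. By (R3), no entry at the levels $y-1$, $y$ or $y+1$ has been revealed. We may therefore set

$$\Theta(y+1,\pm1)=q_t(0,\pm1),\qquad\Theta(y-1,\pm1)=q_t(1,\pm1),$$

and let $G(\alpha^i_{\mathcal C}(t))$ be the idealized signal of crowd member $i$. These values have the required conditional law, because $q_t$ is independent of everything used so far. The entry $G(\alpha_{\mathcal C}(t))$ is drawn separately, and is nonzero with probability at most $4\rho$. If it is zero, (R2) shows that every crowd member and every witness receives her idealized signal.

The nonzero entries contribute a failure probability of at most $4\rho T=4\kappa$. Hence, except with probability $\mathcal O(\kappa)$, the two processes agree and (R2) holds. If $N\ge R^2/\kappa$, Lemma 6 and Section A.2 give $\mathbb P(\mathcal W)\ge\frac12-\mathcal O(\kappa)$, with an absolute implied constant. Lemma 5 with $\beta=1/5$ and small $\kappa$ proves the theorem. □

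## C Learning with bandit feedback

### C.1 Proof of Theorem 2

*The game.* Take $\rho=1/5$. Let $H$ and then $M$ be the least integers with $p_H\le\kappa$ and $5THM^{-1/3}\le\kappa$. We add a set $\mathcal D$ of $D$ further roles, called *dice*. Put $d_0=\kappa3^{-T}/(M+H+1)$, and let $D$ be the least integer with $4^{T^2}e^{-Dd_0/2}\le\kappa$. The number of roles is $R=e^{\mathcal O_\kappa(T)}$.

Let $F(\alpha)=1$ if the witness on duty is right, and $F(\alpha)=-1$ otherwise. The payoffs are $u_i=(1+e_i)/2$, with signals defined as follows.

- A witness receives $F(\alpha)$ when on duty, and $0$ otherwise.
- A die $i$ receives $G_i(\alpha_{\mathcal D\setminus i})$. These entries are independent and uniform on $\{-1,0,1\}$.
- A pivotal crowd member receives $F(\alpha)$.
- Any other crowd member $i$ receives $G_i(\alpha_{\mathcal D},\alpha_{\mathcal C\setminus i})\in\{-1,0,1\}$. Given a table $\Theta$, these entries are independent and equal $\pm1$ with probability $\Theta(\alpha_{\mathcal D},|\alpha_{\mathcal C\setminus i}|,\pm1)$. The entries of $\Theta$ are independent and uniform on $[\rho,2\rho]$.

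For each $i$ and $\alpha_{-i}$, either $e_i=F$ at both actions of $i$, or neither $e_i$ nor $F$ depends on her action. So $f=(1+F)/2$ is a potential, and $\beta=1$.

*The pattern of the dice.* The dice evolve independently of the rest of the game. Let $\Pi$ be the random pattern in which two rounds share a class when the dice play the same profile in both. Let $d(\pi)$ be the probability of disobeying $\pi$ under $\mathbb P_{\pi,\mathrm{unif}}$, where every kernel is uniform. We claim that

$$\mathbb P\big(d(\Pi)>d_0\big)\le\kappa.\tag{C.1}$$

To prove this, generate the signals of the dice from independent uniform variables $\xi_{i,t}\in\{-1,0,1\}$. At round $t$, die $i$ receives $\xi_{i,s}$, where $s$ is the first round in which the other dice played their current profile.

For a fixed pattern $\pi$, define a *copy* of die $i$. It uses the same action randomness, but at round $t$ it receives $\xi_{i,s}$, where $s$ is the first round in the $\pi$-class of $t$. The copies are independent, with law $\mathbb P_{\pi,\mathrm{unif}}$.

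On the event $\Pi=\pi$, die $i$ coincides with her copy unless two of the dice profiles played differ in coordinate $i$ alone. This excludes at most $T^2$ dice. The real dice obey $\Pi$, so the number $Y$ of disobedient copies is at most $T^2$. Therefore

$$\mathbb P(\Pi=\pi)\le\mathbb P(Y\le T^2)\le2^{T^2}\,\mathbb E[2^{-Y}]\le2^{T^2}e^{-Dd(\pi)/2}.$$

Summing over the at most $2^{T^2}$ patterns with $d(\pi)>d_0$ proves (C.1).

*The coupling.* Condition on a history of the dice whose pattern $\pi$ has $d(\pi)\le d_0$, and run the idealized process with this pattern. By (A.1), a learner with any kernel sequence disobeys $\pi$ with probability at most $3^Td_0$. So (R1) fails with probability at most $\kappa$. By (A.3), the same bound holds for (R2).

Couple the two processes round by round, as in Appendix B.3. In a round that is not fresh, (R1) implies that all role-holders repeat an earlier profile, so their signals repeat. In a fresh round, no table entry of the crowd indexed by the current $\alpha_{\mathcal D}$ has been revealed. We set

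$$\Theta(\alpha_{\mathcal D},|\alpha_{\mathcal C}|-a,\pm1)=q_t(a,\pm1)\qquad\text{for }a=0,1,$$

and let the entries $G_i$ read by the crowd be the idealized signals. Under (R2), all signals then agree.

If $N\ge R^2/\kappa$, Lemma 6 and Section A.2 give $\mathbb P(\mathcal W)\ge\frac12-\mathcal O(\kappa)$. Lemma 5 with $\beta=1$ and small $\kappa$ completes the proof. □

### C.2 Proof of Theorem 3

Set

$$\varepsilon=\delta/6,\qquad\eta=\frac{\varepsilon^3}{3m},\qquad K_0=\frac m{\varepsilon^3},\qquad P=\gamma^{-2},\qquad L=\log\frac{mP}\varepsilon,$$

where $1/\gamma$ is the least positive even integer for which $\gamma L^2\le\varepsilon^7/(144m)$. This choice gives

$$12L\sqrt{K_0\gamma}\le\varepsilon^2,\qquad2K_0\gamma\le1,\qquad2\gamma m/\varepsilon\le\varepsilon,\qquad4L\gamma\le\varepsilon.\tag{C.2}$$

Let $B=\lceil8\eta^{-2}\log(2KP/\varepsilon)\rceil$. The algorithm stops updating before round $T=P(2B+1)\le\operatorname{poly}(m/\delta)\log(2K)$.

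For the analysis, run all $P$ steps and write $x(k)$ for the profile at the start of step $k$. Put $p_i=z_i/(1-\varepsilon_k)$ and $\xi_{ia}=\hat v_{ia}-\langle p_i,\hat v_i\rangle$. As long as $z_i\ge0$, the vector $p_i$ is a probability vector and $0\le\langle p_i,\hat v_i\rangle\le2$. For an active player,

$$z_{ia}(k+1)=z_{ia}(k)\,(1+\gamma\xi_{ia})+\frac{\varepsilon}{|\mathcal A_i|P},\qquad\gamma\xi_{ia}\ge-\tfrac12.\tag{C.3}$$

For an inactive player, the same formula holds with $0$ in place of $\xi_{ia}$. The update preserves $\sum_ax_{ia}=1$. By induction, every $x(k)$ is a mixed profile, with

$$x_{ia}(k)\ge\varepsilon/m,\qquad-L\le\log z_{ia}(k)\le0.\tag{C.4}$$

We use the Efron–Stein decomposition [19] with respect to the product measure $x=x(k)$. It states that every $g\colon\mathcal A\to\mathbb R$ is uniquely a sum $\sum_Sg_S$ over sets $S$ of players, where $g_S$ depends only on the actions in $S$ and has mean zero in each of them. Components with different indices are orthogonal. In particular, $\operatorname{Var}g=\sum_{S\ne\emptyset}\|g_S\|^2$, and $\mathbb E[g\mid\alpha_V]=\sum_{S\subseteq V}g_S$. The potential property gives $(u_i)_S=f_S$ whenever $i\in S$.

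**Lemma 8.** *Let $I_\ell$ be the conditional mean of the test statistic of team $\ell$. If every team's estimate is within $\eta$ of its mean, then at most $K_0$ teams are active, and every inactive player satisfies $v_{ia}(x)-u_i(x)\le\varepsilon$ for all $a$.*

*Proof.* Let $u$ be the payoff function of team $\ell$. If the set of repeating players is $V$, then $\mathbb E[rr']=\sum_{S\subseteq V}\|u_S\|^2$. Writing $\tau(S)$ for the number of teams that meet $S$, we obtain

$$I_\ell=\sum_{S\text{ meeting team }\ell}2^{1-\tau(S)}\|f_S\|^2.$$

Since $\tau2^{1-\tau}\le1$ for every integer $\tau\ge1$, we have $\sum_\ell I_\ell\le\operatorname{Var}f\le1/4$. An active team has $I_\ell\ge\eta$, so there are at most $1/(4\eta)\le K_0$ of them. If $i$ belongs to an inactive team $\ell$, then

$$\frac\varepsilon m\,[v_{ia}(x)-u_i(x)]^2\le\|f_{\{i\}}\|^2\le I_\ell\le3\eta=\frac{\varepsilon^3}m.\qquad\square$$

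By Hoeffding's inequality, the hypothesis of Lemma 8 holds at all steps except with probability $2KPe^{-B\eta^2/8}\le\varepsilon$. From now on, we analyze the process in which any inaccurate estimate is replaced by its mean. Since the gap is at most one, this changes its expectation by at most $\varepsilon$. Let $\mathbb E_k$ denote expectation given the history through the test of step $k$.

**Lemma 9.** *At each step there is a positive semidefinite bilinear form $\mathcal E_k$, with $\mathcal E_k(g,g)\le\operatorname{Var}g$, such that every $g\colon\mathcal A\to\mathbb R$ satisfies*

$$\big|\,\mathbb E_k[g(x(k+1))]-g(x(k))-\gamma\,\mathcal E_k(g,f)\,\big|\le2\gamma^2K_0\sqrt{\operatorname{Var}g}.$$

*Proof.* An active player adds $\gamma u_i(\alpha)\varphi_i(\alpha_i)$ to $x_i$, where

$$\varphi_i(a)=\frac{z_{ia}}{x_{ia}}\,(\mathbf e_a-p_i)$$

and $\mathbf e_a$ is the unit vector of action $a$. Define an operator on $L^2(x_i)$ by $(Q_ih)(a)=\langle\varphi_i(a),h\rangle$. Then

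$$\langle Q_ih,h'\rangle_{L^2(x_i)}=(1-\varepsilon_k)\operatorname{Cov}_{p_i}(h,h'),$$

$$\langle Q_ih,h\rangle_{L^2(x_i)}=\min_c\sum_az_{ia}(h(a)-c)^2\le\operatorname{Var}_{x_i}h.$$

So $Q_i$ is a self-adjoint positive semidefinite contraction that annihilates constants. For inactive players, set $Q_i=0$.

Let $Q_S$ apply $Q_i$ in each coordinate $i\in S$ and average over the other coordinates. Then $Q_Sg=Q_Sg_S$ is an Efron–Stein component of index $S$, with norm at most $\|g_S\|$. By multilinearity,

$$g(x(k+1))=\sum_S\gamma^{|S|}\Big(\prod_{i\in S}u_i(\alpha)\Big)(Q_Sg)(\alpha).$$

The empty set contributes $g(x(k))$. The singletons contribute $\gamma\mathcal E_k(g,f)$ in expectation, where $\mathcal E_k(g,g')=\sum_i\langle Q_ig_{\{i\}},g'_{\{i\}}\rangle$. This form has the stated properties.

Group the remaining sets of active players according to how many members they have in each team. There are at most $K_0^j$ groups of sets of size $j$. Within a group $\mathcal S$, the product of payoffs is one and the same function, with values in $[0,1]$. By orthogonality, the expected contribution of the group is at most $\gamma^j(\sum_{S\in\mathcal S}\|g_S\|^2)^{1/2}$ in absolute value. The Cauchy–Schwarz inequality bounds the total by

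$$\Big(\sum_{j\ge2}\gamma^{2j}K_0^j\Big)^{1/2}\sqrt{\operatorname{Var}g}\le2\gamma^2K_0\sqrt{\operatorname{Var}g}.\qquad\square$$

*The total drift is small.* Put $E_k=\mathcal E_k(f,f)$. Applying Lemma 9 to $f$ and summing over the steps gives

$$\gamma\sum_{k<P}\mathbb E[E_k]\le1+P\gamma^2K_0\le2K_0.$$

Let $\theta_k=\gamma\,\mathbb E[\sqrt{E_k}]+2\gamma^2K_0$. By Cauchy–Schwarz and (C.2),

$$\sum_{k<P}\theta_k\le P\gamma\big(\sqrt{2K_0\gamma}+2K_0\gamma\big)\le3P\gamma\sqrt{K_0\gamma}.\tag{C.5}$$

*A gap persists unless there is drift.* Let $W=\lceil L/(\gamma\varepsilon)\rceil$, so that $W\le2L/(\gamma\varepsilon)\le P/2$. Fix $k<P/2$. Let $(i,a)$ attain the gap at $x(k)$, and put $g(\alpha)=u_i(a;\alpha_{-i})-u_i(\alpha)$. This function is determined by $x(k)$ and satisfies $|g|\le1$. Hence $|\mathcal E_j(g,f)|\le\sqrt{E_j}$ for $j\ge k$, and Lemma 9 gives

$$\mathbb E[g(x(j))]\ge\mathbb E[\operatorname{Gap}(x(k))]-\sum_{l=k}^{k+W-1}\theta_l\qquad\text{for }k\le j<k+W.\tag{C.6}$$

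*A persistent gap makes $z_{ia}$ grow.* If $i$ is active at step $j$, then

$$\mathbb E_j[\xi_{ia}]=v_{ia}(x(j))-\langle p_i,v_i(x(j))\rangle\ge g(x(j))-2\varepsilon,\qquad\mathbb E_j[\xi_{ia}^2]\le\frac m\varepsilon+4\le\frac{2m}\varepsilon.$$

Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, (C.2) and (C.3) imply

$$\mathbb E_j[\log z_{ia}(j+1)]-\log z_{ia}(j)\ge\gamma\,[g(x(j))-3\varepsilon].$$

This also holds when $i$ is inactive, because $z_{ia}$ then increases and $g(x(j))\le\varepsilon$ by Lemma 8.

Sum this inequality over $k\le j<k+W$ and take expectations. By (C.4), the left side is at most $L\le\gamma W\varepsilon$. Together with (C.6), this gives

$$\mathbb E[\operatorname{Gap}(x(k))]\le4\varepsilon+\sum_{l=k}^{k+W-1}\theta_l.$$

Finally, average over the $P/2$ values of $k$. Each $\theta_l$ occurs at most $W$ times, so (C.5) and (C.2) give

$$\mathbb E[\operatorname{Gap}(x(k^*))]\le4\varepsilon+6W\gamma\sqrt{K_0\gamma}\le4\varepsilon+\frac{12L\sqrt{K_0\gamma}}\varepsilon\le5\varepsilon.$$

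Adding $\varepsilon$ for inaccurate tests gives the bound $6\varepsilon=\delta$. □
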